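# A Nearly Unbiased Criterion for Local Model Selection with Arbitrary Estimators, under Overlap and Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local divergence information criterion was proposed as an asymptotically unbiased estimator of a kernel-weighted expected discrepancy, for a correct regular model and a fixed kernel. We construct a criterion for which the model may be misspecified or singular, and the estimator and the kernel may be any symmetric functions of the $n$ observations. We assume finite second moments and a known density $q$ with $\int q^2/g\le v$, where $g$ is the true density. The criterion mixes draws from $q$ into the sample and extrapolates a leave-one-out penalty to zero draws. For $n\ge 437v$, its bias is at most $\sigma_n\exp\{-\frac14(n/v)^{1/3}\}$, where $\sigma_n$ is the standard deviation of that penalty. We also prove a matching lower bound. For bounded scores, $v\ge8$ and $n\ge437v$, the best worst-case normalized bias of a criterion of normalized size at most $V\ge17$ is $\exp\{-\Theta((n/v)^{1/3}\min(\log V,n/v)^{2/3})\}$. The proposed criterion attains this order.

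AMS (2000) *subject classification.* Primary 62B10; Secondary 62F40, 62C20.

*Keywords and phrases.* Local model selection criterion, Local BHHJ power divergence, Local expected overall discrepancy, Bias correction, Cross-validation, Extrapolation, Minimax bias.

## 1 Introduction

An information criterion ranks fitted models by estimating their expected discrepancy from the distribution of the data. The empirical discrepancy is too optimistic for this purpose, because the same observations serve for fitting and for evaluation. A penalty is added to remove the resulting bias, and it is natural to ask how completely, and for which estimators, this can be done.

The penalty of Akaike (1973) was extended to misspecified models by Takeuchi (1976) and to smooth functional estimators by Konishi and Kitagawa (1996). Stone (1977) related it to cross-validation. Criteria based on the BHHJ divergence of Basu et al. (1998) appear in Mattheou et al. (2009) and Kurata and Hamada (2018), and criteria based on weighted likelihoods in So and Ando (2013). Yanagihara et al. (2006) reduced the bias of cross-validation by one order. Yanagihara and Fujisawa (2012) reached any fixed polynomial order by combining leave-$k$-out criteria. All these corrections rest on asymptotic expansions for a smooth estimator. Jiao and Han (2020) show how badly the jackknife can behave when smoothness is absent.

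Let $X_1,\dots,X_n$ be a random sample from a density $g$ with respect to a $\sigma$-finite measure $\mu$ on $(\mathcal X,\mathcal A)$. Let $\{f_\theta\}$ be a model and $\{h_\omega\}$ a family of kernel densities, which determine the region of interest. Fix $a>0$ and put $\kappa=1+a^{-1}$. Up to a term not involving $\theta$, the local BHHJ power divergence between $g$ and $f_\theta$ is

$$W_a^\omega(\theta)=\int h_\omega f_\theta^{1+a}\,d\mu-\kappa\int h_\omega f_\theta^a\,g\,d\mu, \tag{1.1}$$

and its empirical version is

$$Q_a^\omega(\theta)=\int h_\omega f_\theta^{1+a}\,d\mu-\frac{\kappa}{n}\sum_{i=1}^n h_\omega(X_i)f_\theta^a(X_i). \tag{1.2}$$

Avlogiaris et al. (2019, Proposition 5 and Remark 1) proposed to estimate $nE_gW_a^\omega(\hat\theta)$, with bias $o(1)$, by

$$LDiv.IC=nQ_a^\omega(\hat\theta)+(a+1)\,\mathrm{tr}\{J^\omega(\theta_0)AVar(\theta_0)\}. \tag{1.3}$$

Here $u_\theta=\nabla_\theta\log f_\theta$, $J^\omega(\theta)=\int h_\omega f_\theta^{1+a}u_\theta u_\theta^t\,d\mu$, and $AVar$ is the asymptotic covariance matrix of $\hat\theta$. They assume that $g=f_{\theta_0}$, that the model is regular, that $\hat\theta$ is asymptotically normal, and that $\omega$ is fixed. These assumptions exclude much of the intended use. Competing models are usually not all correct, mixtures with too many components are singular, and the window is often chosen after inspecting the data.

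This paper has two aims. The first is to replace all four assumptions by second moments and one overlap condition: some known density $q$ satisfies $\int q^2/g\,d\mu\le v$. Under these conditions we construct a criterion whose bias is at most $\sigma_n\exp\{-\frac14(n/v)^{1/3}\}$ for $n\ge437v$, where $\sigma_n=O(n)$ if $h_{\hat\omega}f_{\hat\theta}^a$ is uniformly bounded. The bias is then smaller than every power of $n$, although the estimator need not be smooth, stable or consistent. The second aim is to show that this is optimal in the worst case. For bounded scores and $v\ge8$ we determine the minimax bias up to constants in the exponent, jointly in $n$, $v$ and the permitted size of the criterion.

Several ingredients come from other problems. Shuffling artificial observations into a real sample, with a $\chi^2$ bound for the resulting mixture, is a device of sample amplification (Axelrod et al., 2020, 2024). This is the earlier work closest to our construction. It approximates a larger sample by a single mixture, with polynomially small error. For instance, Feldman et al. (2026, Lemma 3.4) gain one observation on $d$ symbols with total variation error at most $\sqrt d/n$. We use a signed combination of many mixtures. The idea of adding contamination and extrapolating it away goes back to Cook and Stefanski (1994). The polynomial that supplies our weights is known from the study of multiple zeros at $1$; see Borwein et al. (1999) and Erdélyi (2014, proof of Lemma 3.1). The lower bound combines the secret sharing scheme of Shamir (1979) with a complex-analytic argument in the manner of Borwein and Erdélyi (1997). Exponents of the same form as ours arise by such arguments in population recovery (De et al., 2017; Polyanskiy et al., 2017). To our knowledge, no superpolynomial bias bound was previously available for arbitrary estimators on a general sample space.

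Section 2 introduces the local optimism and computes its expectation for augmented samples. The criterion and the main result are given in Section 3, and the lower bound in Section 4. Section 5 treats regular models, where the criterion is compared with (1.3), and mixtures with data-driven kernels. Section 6 concludes, and Section 7 contains the proofs.

## 2 Local Optimism and Its Explicit Form for Augmented Samples

A *fitting rule* is a measurable map that assigns a pair $(\hat\omega(x),\hat\theta(x))$ to each $x\in\mathcal X^n$ and does not depend on the order of the coordinates. A fixed kernel is a special case. The *score* of the rule is

$$m_x(y)=h_{\hat\omega(x)}(y)\,f^a_{\hat\theta(x)}(y),$$

which we take to be jointly measurable. Write $X=(X_1,\dots,X_n)$, $\widehat W=W_a^{\hat\omega}(\hat\theta)$ and $\widehat Q=Q_a^{\hat\omega}(\hat\theta)$. Our target is the local expected overall discrepancy $nE_g\widehat W$.

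Put $N=n+1$, and let $X_N$ be a further independent observation from $g$, used only in the analysis. We fix a known probability density $q$ and a number $v\ge1$, and make two assumptions.

**(A1)** $g$ belongs to $\mathcal G_v=\{g:\int q^2/g\,d\mu\le v\}$, with the convention $0/0=0$.

**(A2)** $E_g\int h_{\hat\omega}f_{\hat\theta}^{1+a}d\mu$, $E_g\,m_X(X_1)^2$ and $E_g\,m_X(X_N)^2$ are finite.

Assumption (A1) holds if $g\ge g_0>0$ on a known set $I$ of finite positive measure. One takes $q$ uniform on $I$ and $v=1/(g_0\mu(I))$, so that $n/v$ is a lower bound for the expected number of observations in $I$. A fixed kernel $h_\omega$ is another natural choice of $q$. Assumption (A2) holds whenever the score is bounded.

For $y\in\mathcal X^N$, let $y_{-i}\in\mathcal X^n$ be $y$ with its $i$th coordinate removed. Define the *leave-one-out optimism*

$$B(y)=\frac{\kappa}{N}\sum_{i\ne l}\{m_{y_{-i}}(y_l)-m_{y_{-i}}(y_i)\}, \tag{2.1}$$

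where the sum is over ordered pairs. We write $B$ for $B(X_1,\dots,X_N)$ and $\sigma_n$ for its standard deviation. By (A2), $\sigma_n$ is finite, and $|B|\le n\kappa M$ if the score is bounded by $M$.

The variable $B$ would be an exactly unbiased penalty, but it requires one observation more than we have. We therefore fill up the sample artificially. For $1\le j\le N$, let $S$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $N-j$, and let $Z_1,\dots,Z_j$ be drawn from $q$, all independently of each other and of $X$. Define the statistic

$$C_j=E\{B(X_S,Z_1,\dots,Z_j)\mid X\}. \tag{2.2}$$

Its expectation has an explicit dependence on $j$. Put $\eta_i=q(X_i)/g(X_i)-1$, and for $0\le j,k\le N$ let

$$U_k=\binom Nk^{-1}\sum_{|T|=k}\prod_{i\in T}\eta_i,\qquad \Lambda_j=\sum_{k=0}^j\binom jkU_k, \tag{2.3}$$

where $T$ runs over subsets of $\{1,\dots,N\}$. Thus $U_0=\Lambda_0=1$.

**Proposition 1.** *Under (A1) and (A2), the following hold.*

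*(i) $E_gB=nE_g\widehat W-nE_g\widehat Q$.*

*(ii) If $\Psi$ is a symmetric function on $\mathcal X^N$ that is nonnegative or square integrable under $g$, then*

$$E\,\Psi(X_S,Z_1,\dots,Z_j)=E_g\{\Psi(X_1,\dots,X_N)\Lambda_j\}.$$

*In particular,*

$$E_gC_j=E_gB+\sum_{k=1}^j\binom jkE_g(BU_k). \tag{2.4}$$

Section 7.1 contains the proof. Formula (2.4) is a Newton series in $j$, and its value at $j=0$ is the penalty we want. It holds whatever the fitting rule does.

## 3 Local Model Selection Criterion

We estimate $E_gB$ by extrapolating $C_j$ to $j=0$. Two lemmas are needed. The first bounds the tail of the series in (2.3). Throughout, $\|\cdot\|_p$ is the $L^p$ norm under $g$.

**Lemma 1.** *Under (A1), for $0\le j\le N$, every integer $\nu\ge0$ and every $\lambda\ge1$,*

$$\Big\|\sum_{\nu\le k\le j}\binom jkU_k\Big\|_2\le\lambda^{-\nu/2}\exp\Big(\frac{\lambda vj^2}{2N}\Big). \tag{3.1}$$

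The right side of (3.1) grows quickly with $j$, so the extrapolation weights must decay quickly. For an integer $r\ge2$, take the $r+1$ nodes $\mathcal J_r=\{2\}\cup\{1,4,9,\dots,r^2\}$ and put

$$\ell_j=\prod_{i\in\mathcal J_r\setminus\{j\}}\frac{i}{i-j},\qquad P_r(z)=1-\sum_{j\in\mathcal J_r}\ell_jz^j. \tag{3.2}$$

For an integer $L\ge1$, define the weights $c_j$ by

$$P_r(z)^L=1-\sum_{j=1}^{Lr^2}c_jz^j, \tag{3.3}$$

and put $c_0=-1$.

**Lemma 2.** *The weights (3.3) satisfy*

$$\sum_{j\ge0}c_j\binom jk=0\quad\text{for }0\le k<L(r+1),\qquad\sum_{j\ge0}|c_j|e^{j/(2r)}\le17^L. \tag{3.4}$$

Both lemmas are proved in Section 7.2. When $Lr^2\le N$, we define the *extrapolated local information criterion*

$$ELIC_{r,L}=n\widehat Q+\widehat B,\qquad \widehat B=\sum_{j=1}^{Lr^2}c_jC_j. \tag{3.5}$$

We can now state the main result.

**Proposition 2.** *Consider any model and any fitting rule, and assume (A1) and (A2). Let $r\ge2$ and $L\ge1$ satisfy $\rho:=vLr^3/N\le1$. Then the following hold.*

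*(i) The bias satisfies*

$$|E_gELIC_{r,L}-nE_g\widehat W|\le17^L\rho^{L(r+1)/2}\,\sigma_n. \tag{3.6}$$

*(ii) For every real $b$ and every $1\le p\le\infty$,*

$$\|\widehat B-b\|_p\le(17^L-1)\,\|B-b\|_{2p}. \tag{3.7}$$

*(iii) If $n\ge437vL$ and $r=\lfloor\{N/(e^4vL)\}^{1/3}\rfloor$, then $r\ge2$, $\rho\le1$, and*

$$|E_gELIC_{r,L}-nE_g\widehat W|\le\sigma_n\exp\{-\tfrac14(n/v)^{1/3}L^{2/3}\}. \tag{3.8}$$

The proof is in Section 7.3. Part (ii) shows that the small bias is not bought with large fluctuations. For $L=1$, the mean absolute error of $\widehat B$ as an estimator of $E_gB$ is at most $16\sigma_n$, however large $r$ is.

**Remark 1.** (Selection procedure.) Compute (3.5) for each candidate model, with a common rule $\hat\omega$, and select the model with the smallest value. The simplest member of the family is

$$ELIC_{2,1}=n\widehat Q+\tfrac83C_1-2C_2+\tfrac13C_4,$$

whose bias is at most $17(8v/N)^{3/2}\sigma_n$ when $8v\le N$. The fitting rule is only ever applied to samples of size $n$.

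**Remark 2.** (Computation.) Each $C_j$ may be replaced by an average of $B(X_S,Z_1,\dots,Z_j)$ over any fixed number of draws of $(S,Z)$, even a single one. Proposition 2 remains true with the same proof. For $L=1$, one draw per node costs $(r+1)N$ fits. The penalty requires neither derivatives nor numerical integration.

**Remark 3.** (Unknown $v$.) Take $L=1$ and any $r=r_n\to\infty$ with $r_n=o(n^{1/3})$. For each fixed $g$ with $\int q^2/g\,d\mu<\infty$ we have $\rho\to0$. By (3.6), the bias is at most $\sigma_ne^{-r_n}$ for all large $n$.

**Remark 4.** (Kullback–Leibler case.) For $a=0$, replace $\kappa h_\omega f_\theta^a$ by $h_\omega\log f_\theta$ in (1.1), (1.2), (2.1) and (A2). Propositions 1 and 2 hold unchanged, and they give a corresponding version of the local Akaike criterion.

## 4 Optimality of the Criterion

We now compare (3.5) with all other criteria, for scores with values in $[0,1]$. In this case $|\widehat Q|\le\kappa$ and $|\widehat W|\le\kappa$, because $\int h_{\hat\omega}f_{\hat\theta}^{1+a}d\mu=\int m_Xf_{\hat\theta}\,d\mu\le1$. The natural unit for a criterion is therefore $n\kappa$.

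A *criterion of size $V$* is any statistic $T$ of $X_1,\dots,X_n$, possibly randomized, with $|T|\le n\kappa V$. It may depend on everything except $g$. For $V=\infty$ we require only that $T$ be integrable under every $g\in\mathcal G_v$. Define

$$\varepsilon(T)=\sup_{g\in\mathcal G_v}\frac{|E_gT-nE_g\widehat W|}{n\kappa},\qquad\mathcal B_n(v,V)=\sup\,\inf_T\,\varepsilon(T). \tag{4.1}$$

The infimum is over criteria of size $V$. The outer supremum is over sample spaces, densities $q$, models, kernels and fitting rules with scores in $[0,1]$.

The lower bound reduces to a problem about polynomials. Write $b_i(t)=\binom nit^i(1-t)^{n-i}$.

**Lemma 3.** *There is an absolute constant $K_0$ with the following property. Let $l$ be an integer with $1\le l\le n/4$, let $\gamma=l/(n-l)$, and let $e\le U\le\infty$. If $H$ is a real polynomial of degree at most $l$ whose coefficients are bounded by $U$ in absolute value, then*

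$$\max_{1/2\le z\le1}b_l\Big(\frac{\gamma}{\gamma+z}\Big)\,|1-(z+\gamma)H(z)|\ge\exp\{-K_0\,l^{1/3}\min(\log U,l)^{2/3}\}.$$

**Proposition 3.** *There are absolute constants $K_1,K_2>0$ such that the following hold for all $a>0$, $v\ge8$, $n\ge437v$ and $17\le V\le\infty$.*

*(i) With $\Delta=(n/v)^{1/3}\min(\log V,n/v)^{2/3}$,*

$$e^{-K_2\Delta}\le\mathcal B_n(v,V)\le e^{-K_1\Delta}. \tag{4.2}$$

*The upper bound is attained by $ELIC_{r,L}$, with $r$ and $L$ depending only on $n$, $v$ and $V$.*

*(ii) Consider the model $f_\theta=\theta1_{[0,1)}+(1-\theta)1_{[1,2)}$, $0\le\theta\le1$, with $h_\omega=q=1_{[0,1)}$. There is an estimator for which every criterion of finite size $V$ satisfies*

$$\varepsilon(T)\ge v^{-1}\exp[-K_2(n/v)^{1/3}\{\log(vV)\}^{2/3}]. \tag{4.3}$$

*For each fixed $g$ giving positive mass to both intervals, this estimator equals the maximum likelihood estimator with probability $1-O(n^{-1/2})$.*

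The proofs are in Sections 7.4 and 7.5. For fixed $v\ge8$ and fixed finite $V\ge17$, the minimax bias is thus $\exp\{-\Theta(n^{1/3})\}$. By (ii), this worst case already occurs for a one-parameter model and an asymptotically normal estimator, when misspecified $g$ are allowed.

**Remark 5.** An overlap condition cannot be dispensed with. If $v=n/437\ge8$, then (4.2) shows that $\mathcal B_n(v,\infty)$ is bounded below by a positive absolute constant. The worst-case bias of every criterion is then of order $n$.

**Remark 6.** The lower bound in (4.2) also applies to unbounded criteria that satisfy $E_g|T|\le n\kappa V$ on $\mathcal G_v$, provided $V$ is replaced by $Vn$ in $\Delta$ (see Section 7.5). Hence the power $1/3$ cannot be increased by any criterion whose mean absolute value grows polynomially.

## 5 Application

*5.1. Regular Models.* We first check that (3.5) reduces to a constant penalty in the classical setting. Fix $\omega$ and $g\in\mathcal G_v$. Let $\hat\theta_{-i}$ be the estimator computed from $X_1,\dots,X_N$ without $X_i$, and put

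$$D_{il}=n\,h_\omega(X_l)\{f^a_{\hat\theta_{-i}}(X_l)-f^a_{\hat\theta_{-l}}(X_l)\}.$$

**Proposition 4.** *Assume (A1), (A2) for every $n$, and the following conditions.*

*(R1) $\hat\theta\to\theta_0$ in probability, and for each $x$ the map $\theta\mapsto f_\theta(x)$ is positive and continuously differentiable near $\theta_0$.*

*(R2) $n(\hat\theta_{-1}-\hat\theta_{-2})\to\psi(X_2)-\psi(X_1)$ in probability, where $E_g\psi=0$, and $\psi$ and $h_\omega f_{\theta_0}^au_{\theta_0}$ are square integrable under $g$.*

*(R3) The variables $D_{12}^2$ are uniformly integrable in $n$.*

*Then $\sigma_n\to0$. Moreover, for any $r=r_n\ge2$ with $vr^3\le N$,*

$$E_g|ELIC_{r,1}-nQ_a^\omega(\hat\theta)-b^\omega|\to0,\qquad b^\omega=(a+1)E_g\{h_\omega f_{\theta_0}^au_{\theta_0}^t\psi\}. \tag{5.1}$$

The proof is in Section 7.6. Condition (R2) is the usual expansion of a smooth M-estimator with influence function $\psi$. The constant $b^\omega$ has the covariance form found by Konishi and Kitagawa (1996).

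For the maximum likelihood estimator in a correct model, $\psi=I_F^{-1}u_{\theta_0}$, where $I_F$ is the Fisher information. Then $b^\omega=(a+1)\mathrm{tr}\{J^\omega(\theta_0)I_F^{-1}\}$, which is the penalty in (1.3).

For other estimators the two constants may differ. In the $N(\theta,1)$ model with $\theta_0=0$, the minimum BHHJ estimator has $\psi(x)=(1+a)^{3/2}xe^{-ax^2/2}$. The ratio of $b^\omega$ to the penalty in (1.3) is then

$$\Big(\frac{1+2a}{1+a}\Big)^{3/2}\frac{\int h_\omega(x)x^2e^{-(1+2a)x^2/2}dx}{\int h_\omega(x)x^2e^{-(1+a)x^2/2}dx},$$

which tends to zero as the support of the kernel moves into a tail. The difference comes from the term $(\theta_0-\hat\theta)^t\nabla_\theta Q_a^\omega(\hat\theta)$, which is dropped between (7.1) and (7.4) of Avlogiaris et al. (2019). This term is in general of order $1/n$ when $\hat\theta$ does not minimize $Q_a^\omega$.

*5.2. Mixtures and Data-Driven Kernels.* Let $\mathcal X=R^d$, and suppose that $g\ge g_0>0$ on a known ball, with $g_0$ known. Take $q$ uniform on that ball and $v$ as in Section 2. Fit a normal mixture by any symmetric rule, which may also choose the number of components. Choose a normal kernel by any symmetric rule, for example by maximizing an estimated local lack of fit. Require only that all covariance matrices have eigenvalues at least $n^{-A}$, for a fixed $A>0$.

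The score is then at most $n^{Ad(1+a)/2}$, so $\sigma_n$ grows at most polynomially. By (3.8) with $L=1$, the bias is $O(\exp\{-\frac15(n/v)^{1/3}\})$, uniformly over these densities and rules. This includes the optimism caused by choosing the window and the number of components.

## 6 Conclusions

Under an overlap condition and finite second moments, the local expected overall discrepancy of an arbitrary symmetric fitting rule can be estimated with bias at most $\sigma_n\exp\{-\frac14(n/v)^{1/3}\}$, once $n\ge437v$. For bounded scores and $v\ge8$, the trade-off between this bias and the size of the criterion is optimal up to constants in the exponent.

The results have limits. The bias bound does not make the criterion accurate for an unstable rule, for which $\sigma_n$ may be of order $n$. This is in line with the impossibility results of Luo and Barber (2024) for testing the risk of an algorithm. The lower bound is a worst-case statement and uses specially constructed estimators, so faster rates may hold for particular smooth ones. The constants have not been optimized, and we have not studied the criterion numerically. The exact minimax order for $1<v<8$ remains open.

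## 7 Proofs

*7.1. Proof of Proposition 1.*

*Proof.* (i) By (1.1) and (1.2),

$$\widehat W-\widehat Q=\kappa\Big\{\frac1n\sum_{l=1}^nm_X(X_l)-\int m_X\,g\,d\mu\Big\}.$$

By symmetry, its expectation is $\kappa E_g\{m_X(X_1)-m_X(X_N)\}$. Each of the $Nn$ summands in (2.1) has expectation $E_g\{m_X(X_1)-m_X(X_N)\}$, and (i) follows.

(ii) By (A1), $q=0$ almost everywhere on $\{g=0\}$. Hence, for each $j$-element set $T'\subset\{1,\dots,N\}$, a change of measure and the symmetry of $\Psi$ give

$$E\,\Psi(X_S,Z_1,\dots,Z_j)=E_g\Big\{\Psi(X_1,\dots,X_N)\prod_{i\in T'}(1+\eta_i)\Big\}.$$

Average over $T'$ and expand the product. A given $k$-element set is contained in a fraction $\binom jk/\binom Nk$ of the sets $T'$, so the average of the products is $\Lambda_j$. The choice $\Psi=B$ gives (2.4). ∎

*7.2. Proofs of Lemmas 1 and 2.*

*Proof of Lemma 1.* The $\eta_i$ are independent, with mean zero and variance at most $v$. Products over distinct sets are therefore orthogonal. So the $U_k$ are orthogonal, and $E_gU_k^2\le v^k/\binom Nk$. Since $\binom jk/\binom Nk\le(j/N)^k$ and $\binom jk\le j^k/k!$, the square of the left side of (3.1) is at most

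$$\sum_{k\ge\nu}\frac{(vj^2/N)^k}{k!}\le\lambda^{-\nu}\sum_{k\ge\nu}\frac{(\lambda vj^2/N)^k}{k!}\le\lambda^{-\nu}e^{\lambda vj^2/N}.\qquad∎$$

*Proof of Lemma 2.* By Lagrange interpolation, $\sum_j\ell_j\pi(j)=\pi(0)$ for every polynomial $\pi$ of degree at most $r$. Taking $\pi(j)=\binom jk$ gives $P_r^{(k)}(1)=0$ for $0\le k\le r$. Thus $P_r^L$ has a zero of order at least $L(r+1)$ at $1$, which is the first part of (3.4).

For $1\le i\le r$ we have

$$\prod_{l\le r,\,l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(r!)^2}{(r-i)!(r+i)!}=2\prod_{l=1}^i\Big(1-\frac{2l-1}{r+l}\Big)\le2e^{-i^2/(2r)}.$$

The node $2$ contributes the further factor $2/|i^2-2|$ to $|\ell_{i^2}|$. Consequently,

$$\sum_{i=1}^r|\ell_{i^2}|e^{i^2/(2r)}\le\sum_{i\ge1}\frac4{|i^2-2|}\le4\Big(1+\frac12+\frac87\sum_{i\ge3}\frac1{i^2-1}\Big)<8,$$

because the last series equals $5/12$. Euler's product for the sine gives

$$|\ell_2|=\prod_{i=2}^r\Big(1-\frac2{i^2}\Big)^{-1}\le\frac{\pi\sqrt2}{|\sin(\pi\sqrt2)|}<4.7,$$

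so $|\ell_2|e^{1/r}<8$. Together with the constant term, this proves the second part of (3.4) for $L=1$. The norm $\sum_ja_jz^j\mapsto\sum_j|a_j|e^{j/(2r)}$ is submultiplicative, which gives the general case. ∎

*7.3. Proof of Proposition 2.*

*Proof.* Since $\rho\le1$ and $v\ge1$, we have $Lr^2\le N$, so the criterion is defined. For $j\le Lr^2$,

$$\frac{vj^2}{2N\rho}=\frac{j^2}{2Lr^3}\le\frac j{2r}. \tag{7.1}$$

(i) By Proposition 1 and $c_0=-1$,

$$E_gELIC_{r,L}-nE_g\widehat W=E_g(BR),\qquad R=\sum_{j=0}^{Lr^2}c_j\Lambda_j.$$

Put $\nu=L(r+1)$. By the first part of (3.4), the coefficient of $U_k$ in $R$ vanishes for $k<\nu$. Hence $E_gR=0$ and

$$R=\sum_jc_j\sum_{\nu\le k\le j}\binom jkU_k.$$

Apply Minkowski's inequality, then Lemma 1 with $\lambda=1/\rho$, then (7.1) and (3.4). This yields

$$\|R\|_2\le\rho^{\nu/2}\sum_j|c_j|e^{j/(2r)}\le17^L\rho^{\nu/2}.$$

Finally, $|E_g(BR)|=|\mathrm{Cov}_g(B,R)|\le\sigma_n\|R\|_2$, which proves (3.6).

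(ii) Lemma 1 with $\nu=0$ and $\lambda=1$, together with (7.1), gives $\|\Lambda_j\|_2\le e^{j/(2r)}$. For $p<\infty$, Jensen's inequality, Proposition 1(ii) and the Cauchy–Schwarz inequality give

$$E_g|C_j-b|^p\le E_g(|B-b|^p\Lambda_j)\le\|B-b\|_{2p}^p\,e^{j/(2r)}.$$

Thus $\|C_j-b\|_p\le e^{j/(2r)}\|B-b\|_{2p}$. This also holds for $p=\infty$, on letting $p\to\infty$. The case $k=0$ of (3.4) says that $\sum_{j\ge1}c_j=1$, so $\widehat B-b=\sum_{j\ge1}c_j(C_j-b)$. Minkowski's inequality and (3.4) now give (3.7).

(iii) Since $8e^4<437$, we have $r\ge2$, and by construction $\rho\le e^{-4}$. Also $17<e^3\le e^{r+1}$. The factor multiplying $\sigma_n$ in (3.6) is therefore at most $e^{-L(r+1)}$. It remains to note that

$$L(r+1)\ge e^{-4/3}(N/v)^{1/3}L^{2/3}\ge\tfrac14(n/v)^{1/3}L^{2/3}.\qquad∎$$

*7.4. Proof of Lemma 3.*

*Proof.* Note that $0<\gamma\le1/3$. Put $t(z)=\gamma/(\gamma+z)$ and $t_0=t(1)=l/n$.

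We first bound the binomial factor. The binomial distribution with parameters $n$ and $t_0$ has mean and mode $l$, and variance at most $l$. By Chebyshev's inequality, it gives mass at least $3/4$ to a set of at most $5\sqrt l$ integers. Hence $b_l(t_0)\ge1/(7\sqrt l)$. The Kullback–Leibler divergence between two Bernoulli laws is at most their $\chi^2$ divergence. So for $t=t(z)$ and $1/2\le z\le1$,

$$\log\frac{b_l(t_0)}{b_l(t)}\le\frac{n(t-t_0)^2}{t(1-t)}=\frac{l(1-z)^2}{z(1+\gamma)}\le2l(1-z)^2.$$

Therefore

$$b_l(t(z))\ge\frac{e^{-2l(1-z)^2}}{7\sqrt l}. \tag{7.2}$$

Let $F(z)=1-(z+\gamma)H(z)$, so that $F(-\gamma)=1$.

*Case $\log U\ge l$.* A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^d$ at any real $x$ with $|x|\ge1$; this is Chebyshev's extremal inequality. The map $x=4z-3$ sends $[1/2,1]$ to $[-1,1]$, and sends $-\gamma$ to a point of modulus at most $13/3$. Hence $\max_{[1/2,1]}|F|\ge9^{-(l+1)}$. With (7.2), this proves the lemma in this case.

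*Case $\log U<l$.* Let $\mathcal D$ be the disc $|z-1/4|<3/4$. In $\mathcal D$ we have $|z|<1$ and $\mathrm{Re}\,z\ge2|z|^2-1$, and so

$$|1-z|^2\le3(1-|z|^2)\le6(1-|z|).$$

Since $|H(z)|\le U/(1-|z|)$ and $|z+\gamma|\le4/3$, it follows that $|(1-z)^2F(z)|\le9/4+8U\le9U$ in $\mathcal D$. The function $G(z)=(1-z)^2F(z)/(9U)$ is thus bounded by $1$ in $\mathcal D$, and $|G(-\gamma)|\ge1/(9U)$.

Put $\delta=\frac13(\log U/l)^{1/3}\le\frac13$. The map $\zeta=(1-z)/(z+1/2)$ sends $\mathcal D$ onto the right half-plane and $-\gamma$ into $(2,8]$. Let $\mathcal I$ be the real segment on which $0\le\zeta\le\delta$. It is contained in $[1-3\delta/2,1]\subset[1/2,1]$. The further map $w=\sqrt{\zeta^2-\delta^2}$ sends $\mathcal D\setminus\mathcal I$ conformally onto the right half-plane. The two sides of $\mathcal I$ correspond to $i[-\delta,\delta]$, and $-\gamma$ corresponds to a point $w_0\in(0,8]$.

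We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If a function is analytic and bounded by $1$ in the right half-plane, and its boundary values on $i(-\delta,\delta)$ are at most $\beta\le1$ in modulus, then its modulus at $w_0>0$ is at most $\beta^{(2/\pi)\arctan(\delta/w_0)}$.

Here $(2/\pi)\arctan(\delta/w_0)\ge\delta/16$. With $\beta=\max_{\mathcal I}|G|$, we obtain $1/(9U)\le\beta^{\delta/16}$. Since $|F|\ge|G|$ on $\mathcal I$ and $\log(9U)\le4\log U$, some $z\in\mathcal I$ satisfies

$$|F(z)|\ge(9U)^{-16/\delta}\ge\exp\{-192\,l^{1/3}(\log U)^{2/3}\}.$$

At this point $2l(1-z)^2\le\frac12l^{1/3}(\log U)^{2/3}$. An application of (7.2) completes the proof. ∎

*7.5. Proof of Proposition 3.*

*Proof. Upper bound.* Take

$$L=\lfloor\min\{\log V/\log17,\ n/(437v)\}\rfloor\ge1,$$

and $r$ as in Proposition 2(iii). We have $|\widehat Q|\le\kappa$ and $|C_j|\le n\kappa$, so (3.4) gives $|ELIC_{r,L}|\le17^Ln\kappa\le n\kappa V$. Moreover $\sigma_n\le n\kappa$ and $L\ge\min(\log V,n/v)/874$. The upper bound in (4.2) follows from (3.8).

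*A family of densities.* Put $l=\lceil n/v\rceil$ and $k=n-l$. Then $l\le2n/v\le n/4$. Let $p>2n^2$ be a prime. Take $\mathcal X=[0,2)$ with Lebesgue measure, $I_0=[0,1)$, $I_1=[1,2)$ and $q=1_{I_0}$.

Divide $I_1$ into $p(p-1)$ intervals of equal length, labelled by the pairs $(u,w)$ with $u\in\mathbb F_p\setminus\{0\}$ and $w\in\mathbb F_p$. We call $u$ the abscissa of any point in that interval. For a polynomial $\phi$ over $\mathbb F_p$, let $\Gamma_\phi$ be the union of the intervals labelled $(u,\phi(u))$. It has measure $1/p$. Define

$$g_{t,\phi}=t\,1_{I_0}+(1-t)\,p\,1_{\Gamma_\phi},\qquad l/n\le t<1.$$

Since $\int q^2/g_{t,\phi}=1/t\le v$, these densities belong to $\mathcal G_v$.

Let $M$ be the number of observations in $I_0$. Let $\mathcal E$ be the event that $M=l$ and that the $k$ observations in $I_1$ have distinct abscissae. Under $g_{t,\phi}$, the abscissae are independent and uniform. So $\mathcal E$ has probability $\alpha\,b_l(t)$, where

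$$\alpha=\prod_{i<k}\Big(1-\frac i{p-1}\Big)\ge\frac34.$$

Fix a degree $D\le k$. For $s\in\{0,1\}$, let $\bar E_s$ denote expectation under $g_{t,\phi}$, averaged over all $\phi$ of degree at most $D$ with $\phi(0)=s$. For any criterion $T$,

$$\bar E_sT=\sum_{i=0}^n\tau_i^s\,b_i(t),$$

where $\tau_i^s$, the conditional mean given $M=i$, does not depend on $t$. The values of the random polynomial at any $D$ or fewer distinct nonzero points are independent and uniform, for either value of $s$. Hence

$$\tau_i^0=\tau_i^1\quad\text{whenever }n-i\le D. \tag{7.3}$$

Also, by (4.1),

$$|(\bar E_0T-\bar E_1T)-n(\bar E_0\widehat W-\bar E_1\widehat W)|\le2n\kappa\,\varepsilon(T). \tag{7.4}$$

We shall substitute $t=\gamma/(\gamma+z)$, with $\gamma=l/k$ and $1/2\le z\le1$. Then $l/n\le t<1$, and for $0\le j\le l$,

$$b_{l-j}(t)=d_jz^j\,b_l(t),\qquad d_j=\prod_{i=1}^j\frac{k(l-i+1)}{l(k+i)}\in(0,1]. \tag{7.5}$$

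*Lower bound in (i).* Take $D=k$ and the fixed kernel $1_{I_1}$. On $\mathcal E$, let $\hat\phi$ be the unique polynomial of degree at most $k$ that has $\hat\phi(0)=1$ and passes through the $k$ observed labels. Fit the density $1_{\Gamma_{\hat\phi}}+(1-1/p)1_{I_0}$. Outside $\mathcal E$, fit $1_{I_0}$. This is a symmetric rule with values in a finite model, and its score takes only the values $0$ and $1$.

Outside $\mathcal E$ we have $\widehat W=0$. On $\mathcal E$ we have $\widehat W=1/p-\kappa\int_{\Gamma_{\hat\phi}}g_{t,\phi}$. If $s=1$, then $\hat\phi=\phi$ and the integral is $1-t$. If $s=0$, then $\hat\phi-\phi$ is a nonzero polynomial of degree at most $k$, so it vanishes only at the $k$ observed abscissae. The integral is then $(1-t)k/(p-1)$. Therefore

$$\bar E_0\widehat W-\bar E_1\widehat W=\kappa\alpha'(1-t)\,b_l(t),\qquad\alpha'=\alpha\Big(1-\frac k{p-1}\Big)\ge\frac12.$$

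Put $w_i=(\tau_i^0-\tau_i^1)/(n\kappa\alpha')$, so that $|w_i|\le4V$. By (7.3) and (7.4),

$$\Big|(1-t)b_l(t)-\sum_{i<l}w_ib_i(t)\Big|\le4\,\varepsilon(T).$$

By (7.5), the left side equals

$$\frac z{z+\gamma}\,b_l(t)\,|1-(z+\gamma)H(z)|,\qquad H(z)=\sum_{j=1}^lw_{l-j}d_jz^{j-1}.$$

Since $z/(z+\gamma)\ge1/2$, Lemma 3 with $U=4V$ gives

$$8\,\varepsilon(T)\ge\exp\{-K_0\,l^{1/3}\min(\log(4V),l)^{2/3}\}.$$

As $l\le2n/v$ and $\Delta\ge1$, this is the lower bound in (4.2).

If we only assume $E_g|T|\le n\kappa V$ on $\mathcal G_v$, then taking $t=l/n$ gives $|w_i|b_i(l/n)\le4V$. By (7.5) and (7.2) at $z=1$, we get $|w_{l-j}|d_j\le28V\sqrt l$. Lemma 3 applies with this value of $U$, which proves Remark 6.

*Proof of (ii).* Take $D=k-1$. Outside $\mathcal E$, let $\hat\theta=M/n$, the maximum likelihood estimator. On $\mathcal E$, interpolate the $k$ observed labels by a polynomial of degree at most $k-1$. Put $\hat\theta=1$ if its value at $0$ is $1$, and $\hat\theta=0$ otherwise. For a fixed $g$ giving positive mass to both intervals, $P(M=l)=O(n^{-1/2})$, which proves the last assertion of (ii).

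Under $g_{t,\phi}$ we have $W_a^\omega(\theta)=\theta^{1+a}-\kappa t\theta^a$. On $\mathcal E$ the estimator equals $s$, and the contribution of the complement of $\mathcal E$ to $\bar E_s\widehat W$ does not depend on $s$. Hence

$$\bar E_0\widehat W-\bar E_1\widehat W=\alpha(\kappa t-1)\,b_l(t).$$

Divide (7.4) by $n\kappa\alpha$ and use (7.3). This gives

$$\Big|t\,b_l(t)-\sum_{i\le l}w_ib_i(t)\Big|\le4\,\varepsilon(T),$$

for numbers $w_i$ that do not depend on $t$ and satisfy $|w_i|\le\frac83V+1\le4V$. By (7.5), the left side equals

$$t\,b_l(t)\,|1-(z+\gamma)H(z)|,\qquad H(z)=\gamma^{-1}\sum_{j=0}^lw_{l-j}d_jz^j.$$

Now $t\ge1/v$ and $\gamma^{-1}\le v$. Lemma 3 with $U=4vV$ yields (4.3). ∎

*7.6. Proof of Proposition 4.*

*Proof.* Interchanging $i$ and $l$ in the second term of (2.1) shows that

$$B=\frac\kappa{Nn}\sum_{i\ne l}D_{il}.$$

Put

$$\Xi(x,y)=a\,h_\omega(y)f_{\theta_0}^a(y)\,u_{\theta_0}^t(y)\{\psi(y)-\psi(x)\}.$$

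By (R1), (R2) and the mean value theorem, $D_{12}\to\Xi(X_1,X_2)$ in probability. By (R3), the limit is square integrable and the convergence holds in $L^2$. The norm $\|D_{il}-\Xi(X_i,X_l)\|_2$ is the same for all pairs $i\neq l$, so

$$\Big\|B-\frac\kappa{Nn}\sum_{i\ne l}\Xi(X_i,X_l)\Big\|_2\to0.$$

The second term is a U-statistic with a square integrable kernel, so it converges in $L^2$ to $\kappa E_g\Xi(X_1,X_2)$. This limit equals $b^\omega$, because $E_g\psi=0$ and $\kappa a=a+1$. Thus $\|B-b^\omega\|_2\to0$, and in particular $\sigma_n\to0$. Finally, (3.7) with $L=p=1$ gives $E_g|\widehat B-b^\omega|\le16\|B-b^\omega\|_2\to0$. ∎

## References

AKAIKE, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory* (Petrov, B.N. and Csáki, F., eds.). Akadémiai Kiadó, Budapest, 267–281.

AVLOGIARIS, G., MICHEAS, A.C. and ZOGRAFOS, K. (2019). A criterion for local model selection. *Sankhyā A* **81**, 406–444.

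AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**, 2767–2790.

AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. In *Proceedings of the 37th International Conference on Machine Learning*.

BASU, A., HARRIS, I.R., HJORT, N.L. and JONES, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

BORWEIN, P. and ERDÉLYI, T. (1997). Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* **46**, 1323–1346.

BORWEIN, P., ERDÉLYI, T. and KÓS, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* **79**, 22–46.

COOK, J.R. and STEFANSKI, L.A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89**, 1314–1328.

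DE, A., O'DONNELL, R. and SERVEDIO, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

ERDÉLYI, T. (2014). Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. arXiv:1406.2560.

FELDMAN, V., KALE, S., MAJID, M. and TALWAR, K. (2026). Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

JIAO, J. and HAN, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66**, 4392–4418.

KONISHI, S. and KITAGAWA, G. (1996). Generalised information criteria in model selection. *Biometrika* **83**, 875–890.

KURATA, S. and HAMADA, E. (2018). A robust generalization and asymptotic properties of the model selection criterion family. *Comm. Statist. Theory Methods* **47**, 532–547.

LUO, Y. and BARBER, R.F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

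MATTHEOU, K., LEE, S. and KARAGRIGORIOU, A. (2009). A model selection criterion based on the BHHJ measure of divergence. *J. Statist. Plann. Inference* **139**, 228–235.

POLYANSKIY, Y., SURESH, A.T. and WU, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press, Cambridge.

SHAMIR, A. (1979). How to share a secret. *Comm. ACM* **22**, 612–613.

SO, M.K.P. and ANDO, T. (2013). Generalized predictive information criteria for the analysis of feature events. *Electron. J. Statist.* **7**, 742–762.

STONE, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39**, 44–47.

TAKEUCHI, K. (1976). Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku* **153**, 12–18 (in Japanese).

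YANAGIHARA, H. and FUJISAWA, H. (2012). Iterative bias correction of the cross-validation criterion. *Scand. J. Statist.* **39**, 116–130.

YANAGIHARA, H., TONDA, T. and MATSUMOTO, C. (2006). Bias correction of cross-validation criterion based on Kullback–Leibler information under a general condition. *J. Multivariate Anal.* **97**, 1965–1975.
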